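# On the Limits of Myopic Sensing in Multi-State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user senses one of $N$ identical Markov channels in each slot and earns a reward that depends on the state it finds. Ouyang and Teneketzis proved that the myopic policy is optimal under four conditions: monotone transitions, ordered initial beliefs, a two-step mixing condition, and separated rewards. We show that none of the four has any uniform slack. Fix a rational discount factor in $(0,1)$, relax one condition by an arbitrarily small relative amount, and keep the other three. Deciding whether the myopic first choice is exactly optimal is then PSPACE-complete for a finite horizon given in unary, and PSPACE-hard for an infinite horizon. When the ordering of the initial beliefs is relaxed, this holds for one explicit nine-state channel with rewards $1,\dots,9$. We also consider dropping reward separation altogether. For two channels and nonnegative nondecreasing rewards, the myopic policy still earns at least $2/3$ of the optimum. No larger constant is possible for any $N\ge2$.

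## I. Introduction and Literature Survey

### A. Motivation

Channel sensing is one of the few restless bandit problems with a known optimal policy. For identical, positively correlated two-state channels, it is optimal to sense the channel that currently looks best. Ouyang and Teneketzis [1] extended this result to $K$ states under conditions (A1)–(A4), recalled in Section II.

For $K=2$, the ordering in (A2) and all of (A3) and (A4) come for free. For larger $K$ they are restrictive. One may therefore hope that a better proof would loosen them, or that some other tractable policy is optimal when they nearly hold. We show that, unless $\mathrm P=\mathrm{PSPACE}$, neither is possible by any uniform margin.

### B. Related Work

Myopic optimality for two-state channels was proved for $N=2$ in [2], and for all $N$ under positive correlation in [3]. After [1], further sufficient conditions were given in [4], covering time-varying multi-state channels and several plays per slot. Counterexamples are known for negative correlation [3] and for a model in which several channels are sensed at once [5]. Approximation algorithms for non-identical channels appear in [6].

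General restless bandits are PSPACE-hard [7]. In that result the action changes how an arm moves, so it does not apply to identical channels that sensing leaves undisturbed. We know of no earlier hardness result for channels that nearly satisfy the conditions of [1], or for copies of one fixed channel.

Our reduction passes through online stochastic matching. Papadimitriou, Pollner, Saberi and Wajc [8] proved that problem PSPACE-hard, even to approximate, and [9] extended the result to unweighted graphs. Property 1 below adapts the construction of [8], with its literal vertices and rarely arriving clauses, to the form we need. We also use the occurrence-reduction device of [10], the duality for monotone chains of [11], and a break-even charge in the spirit of [12].

### C. Contribution of the Paper

Our main result, Theorem 1, says that relaxing any one of (A1)–(A4) by any fixed $\varepsilon>0$ makes exact optimization PSPACE-hard. For (A4), the relaxation multiplies one side of a single family of inequalities by $1-\varepsilon$. For (A2) and (A1), the channel and the rewards are fixed, with 9 and 43 states respectively. For (A3) and (A4), the number of states grows with the input.

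The differences in value in Theorem 1 are exponentially small. Theorem 2 gives a constant loss: without (A4), the myopic policy can lose a fraction of the optimum arbitrarily close to one third. For two channels and nonnegative nondecreasing rewards, it cannot lose more.

### D. Organization

Section II gives the model and the relaxed conditions. Section III proves Theorem 1, Section IV proves Theorem 2, and Section V concludes. The intermediate properties are proved in Appendices A–C.

## II. Model and Optimization Problems

### A. The Model

There are $N$ independent Markov chains $X^n_t$ on $\{1,\dots,K\}$. They share a transition matrix $P=(p_{ij})$ with rows $P_1,\dots,P_K$. In slot $t=0,1,\dots$ the user selects a channel $I_t$, observes $Y_t=X_t^{I_t}$, and earns $R(t)=R_{Y_t}$.

Given the past, the channel states are independent, with probability mass functions (PMFs) $\pi^n_t$. The initial PMFs are known. The sensed channel's PMF is updated to $P_{Y_t}$, and every other PMF is multiplied by $P$.

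Let $\Pi$ be the set of PMFs and let $\Pi P^k=\{xP^k:x\in\Pi\}$. We write $x\ge_{st}y$ if all upper tail sums of $x-y$ are nonnegative. The myopic policy $g^m$ senses a stochastically largest channel.

### B. The Optimization Problems

Let $0<\beta<1$. Problem (P1) is to maximize $\mathbb E^g\sum_{t=0}^T\beta^tR(t)$ over sensing policies $g$. Problem (P2) is the same with $T=\infty$. For each we consider the following question.

**FIRST-MOVE.** The input is a rational instance in which channel $N$ has the strictly largest expected immediate reward $\pi_0^NR$. For (P1), $T$ is given in unary. Does some optimal policy sense channel $N$ in slot 0?

### C. Key Conditions and Their Relaxations

For a fixed $L\in\{2,\dots,K\}$, the conditions of [1] are as follows.

- **(A1)** $P_i\ge_{st}P_{i-1}$ for $i\ge2$.
- **(A2)** Every $\pi_0^n$ lies in $\Pi P$, and $\pi_0^n\ge_{st}\pi_0^{n-1}$ for $n\ge2$.
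- **(A3)** $P_1P\ge_{st}P_{L-1}$ and $P_L\ge_{st}P_KP$.
- **(A4)** The rewards satisfy
$$R_i-R_{i-1}\ge\beta(P_i-P_{i-1})M\ge\beta(P_i-P_{i-1})U\ge0\qquad(i\ne L),\tag{1}$$
$$R_L-R_{L-1}\ge\beta(h-P_{L-1}R)\ge0.\tag{2}$$

Here $U_i=R_i$ for $i<L$ and $U_i=R_i+\beta(P_i-P_{L-1})U$ for $i\ge L$, while
$$M=U+\beta\sum_{i\ge L}p_{Ki}\,PU,\qquad h=\frac{P_KR-\beta\sum_{i<L}p_{Ki}P_iR}{1-\beta\sum_{i<L}p_{Ki}}.$$
Theorems 1 and 2 of [1] state that, under (A1)–(A4), $g^m$ is optimal for (P1) and (P2).

We measure violations of stochastic order relative to the range of the rows of $P$. Write $x\ge_\varepsilon y$ if all upper tail sums of $x-y+\varepsilon(P_K-P_1)$ are nonnegative. For $j=1,2,3$, condition $(\mathrm Aj)_\varepsilon$ is $(\mathrm Aj)$ with $\ge_{st}$ replaced by $\ge_\varepsilon$. Condition $(\mathrm A4)_\varepsilon$ is (A4) with the first inequality of (1) replaced by
$$R_i-R_{i-1}\ge(1-\varepsilon)\,\beta(P_i-P_{i-1})M.$$

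**Definition 1.** The class $\mathcal C_j(\varepsilon)$ consists of the instances that satisfy $(\mathrm Aj)_\varepsilon$ and the other three conditions exactly, all with $L=K$. We also require that $P$ has positive entries and that $R$ is nonnegative and nondecreasing.

By [1], the answer to FIRST-MOVE on $\mathcal C_j(0)$ is always yes.

## III. Analysis of the Relaxed Conditions

Throughout this section, $\beta,\varepsilon\in(0,1)$ are fixed rationals. We first describe a hard assignment problem. We then construct channels on which optimal sensing is an assignment problem, and choose their parameters separately for each condition.

### A. Properties of an Online Assignment Problem

There are items $1,\dots,m$ with bounded weights $W_n(t)$, $t\ge0$. Slot 0 is *open*. Each later slot is independently *closed* with probability $p$ and open otherwise, and its status is revealed when it begins. In an open slot $t$, a policy may pass, or it may use one unused item $n$ and earn $W_n(t)$.

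Let $V^+(W)$ be the optimal expected earnings among policies that use item $m$ in slot 0. Let $V^-(W)$ be the optimum among all other policies, and put
$$\operatorname{gap}(W)=V^+(W)-V^-(W).$$

**Property 1.** *Fix a rational $p\in(0,1/2]$. From a quantified Boolean formula $\Phi$ one can compute, in polynomial time, polynomially bounded integers $m,H$, a rational $\mu>0$, and weights $w_n(t)\in[0,2]$ such that:*

1. *Each set $S_n=\{t:w_n(t)>0\}$ has at most three elements, all in $\{0\}\cup\{3,\dots,H\}$.*
2. *$w_1(0)\le\dots\le w_{m-1}(0)<w_m(0)$.*
3. *$\operatorname{gap}(w)\ge\mu$ if $\Phi$ is true, and $\operatorname{gap}(w)\le-\mu$ if $\Phi$ is false.*

The next property gives two ways of changing these weights without losing the answer.

**Property 2.** *Let $w$ be as in Property 1.*

1. *If $W_n(t)=w_n(t)$ on $S_n$ and $W_n(t)\le0$ elsewhere, then $\operatorname{gap}(W)=\operatorname{gap}(w)$.*
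2. *Let $C\ge0$ and $H'=H+mk$, with $k$ a positive integer. If $W_n(t)=w_n(t)+nC$ for $t\le H'$ and $W_n(t)\le nC$ for $t>H'$, then $|\operatorname{gap}(W)-\operatorname{gap}(w)|\le Cm^3p^k$.*

Weights of the first kind can be built from seven geometric sequences. This is what allows a fixed number of channel states.

**Property 3.** *Let $S\subseteq\{0,\dots,H\}$ have at most three elements, and let $y_t$, $t\in S$, be rationals. In time polynomial in $H$ and the size of the data, one can compute a polynomial $Q$ of degree at most 6 with $Q(2^{-t})=y_t$ for $t\in S$ and $Q(2^{-t})\le0$ for all other integers $t\ge0$.*

Properties 1–3 are proved in Appendix A.

### B. Properties of a Family of Channels

Fix a positive PMF $\bar\pi$. For a row vector $x$ with sum 1, a column vector $f$, and $e=2,\dots,K$, put
$$[x]_e=\sum_{i\ge e}\bigl(x(i)-\bar\pi(i)\bigr),\qquad(\Delta f)_e=f_e-f_{e-1}.$$
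Then $x\ge_{st}y$ means $[x]\ge[y]$, and $xf=\bar\pi f+[x]\Delta f$.

A square matrix $D$ with rows $D_2,\dots,D_K$ defines a matrix $P$ with unit row sums by
$$[P_i]=\sum_{e=2}^K\Bigl(\mathbf 1\{i\ge e\}-\sum_{k\ge e}\bar\pi(k)\Bigr)D_e.\tag{3}$$
It follows directly that
$$[xP]=[x]D,\qquad[P_e]-[P_{e-1}]=D_e,\qquad\Delta(Pf)=D\,\Delta f.\tag{4}$$

**Parameters.** Choose $b\in\{2,\dots,K\}$, and let $G=\{b,\dots,K\}$ and $p=\bar\pi(G)$. We require $p\le1/2$. The indices in $\{2,\dots,K\}\setminus\{b,K\}$ are called *ordinary*.

On the ordinary indices, choose a matrix $B$ with absolute column sums at most 2, and a column vector $r\ge0$. Write $|r|$ for the sum of the entries of $r$. If $b<K$, we also require $B\ge0$ and $\bar\pi(K)\le p\varepsilon/32$. Set
$$a=\frac{\min_i\bar\pi(i)}{16},\qquad\kappa=\begin{cases}a,&b=K,\\ \varepsilon a/4,&b<K,\end{cases}\qquad\gamma=\frac{p\kappa}{8},\qquad\lambda=\beta\gamma.$$

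**The channel.** Columns $b$ and $K$ of $D$ are zero. For ordinary $e,e'$, let
$$D_{be'}=\kappa,\qquad D_{Ke'}=a,\qquad D_{ee'}=\gamma B_{ee'}.$$
The rewards are given by $R_1=1$, by $(\Delta R)_e=r_e$ for ordinary $e$, and by
$$(\Delta R)_b=(\Delta R)_K=\max\{1,\;2a|r|/\bar\pi(K)\}.$$

**The initial PMFs.** Choose row vectors $\xi^1,\dots,\xi^m$ on the ordinary indices, and let $\eta=\varepsilon a/(1+\max_n\|\xi^n\|_\infty)$. The first $N_0$ channels are *spares*, with initial PMF $\bar\pi$. Channel $N_0+n$ represents item $n$. Its initial PMF is $x^nP$, where $[x^n]$ equals $\eta\xi^n$ on ordinary indices and zero elsewhere. Thus $N=N_0+m$.

**Property 4.** *The matrix $P$ has positive entries, $\bar\pi P=\bar\pi$, and each $x^n$ is a PMF. Every $x\in\Pi P$ has $[x]_b=[x]_K=0$. For ordinary $e$,*
$$-11\gamma\le[P_i]_e\le-5\gamma\quad(i\notin G),\qquad[P_i]_e\ge5\gamma\quad(i\in G),\tag{5}$$
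$$|[x]_e|\le\gamma\quad(x\in\Pi P^2),\qquad[P_K]_e-[P_i]_e\ge a/2\quad(i<K).\tag{6}$$

In particular, the sensed channel is found in $G$ with probability exactly $p$, whatever the policy. For $x\in\Pi P$ we identify $[x]$ with its ordinary part, so that $[xP]=\gamma[x]B$.

**Property 5.** *Take $L=K$.*

1. *(A1) holds if $B\ge0$, and $(\mathrm A1)_\varepsilon$ holds if all entries of $B$ are at least $-\varepsilon$.*
2. *$(\mathrm A2)_\varepsilon$ always holds, and (A2) holds if $0\le\xi^1B\le\dots\le\xi^mB$.*
3. *(A3) holds if $b=K$, and $(\mathrm A3)_\varepsilon$ holds if $b<K$.*
4. *Suppose $Br\ge0$ and $B^2r\ge0$. Then (A4) holds if*
$$r\ge\lambda Br+\bar\pi(K)\lambda^2B^2r,\tag{7}$$
*and $(\mathrm A4)_\varepsilon$ holds if (7) is true with its right side multiplied by $1-\varepsilon$.*

Properties 4 and 5 are proved in Appendix B.

### C. A Property of the Optimal Reward

Define a vector $v$ and a number $c$ by
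$$v_i=R_i-c+\beta\,\mathbf 1\{i\in G\}\,P_iv,\qquad\bar\pi v=0.\tag{8}$$
For each $c$ the first system has a unique solution, and $\bar\pi v$ is affine and strictly decreasing in $c$. So (8) determines both. The entry $v_i$ is the net reward from using a channel in state $i$ until it is seen outside $G$, at a charge of $c$ per slot.

Let $\bar v$ be the ordinary part of $\Delta v$. By (4) and (8),
$$\bar v_e=r_e+\mathbf 1\{e>b\}\,\lambda(B\bar v)_e.\tag{9}$$
If $b=K$, then $\bar v=r$. If $b<K$, then $B\ge0$ and $2\lambda<1$, so iterating (9) gives $\bar v\ge0$. Define
$$W_n(t)=\lambda^t\,\xi^nB^{t+1}\bar v.\tag{10}$$

Let $J^+$ and $J^-$ be the optimal values among sensing policies that do and do not sense channel $N$ in slot 0.

**Property 6.** *Suppose that*
$$[P_i]B^t\le0\qquad\text{for all }i\notin G,\ t\ge0.\tag{11}$$
*Then, for (P2) and for (P1) with $T=N_0$,*
$$\bigl|J^+-J^--\eta\gamma\operatorname{gap}(W)\bigr|\le\frac{(3\|v\|_\infty+\|R\|_\infty)\,\beta^{N_0}}{1-\beta}.\tag{12}$$

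By (5), hypothesis (11) holds whenever $B\ge0$. The idea of the property is that an observation in $G$ closes the next slot, because the user then wants to stay. Any other observation opens the next slot for a channel not sensed before. The proof is in Appendix C.

### D. Hardness of Optimal Sensing

**Theorem 1.** *Fix rationals $\beta,\varepsilon\in(0,1)$ and $j\in\{1,2,3,4\}$. On $\mathcal C_j(\varepsilon)$, FIRST-MOVE is PSPACE-complete for (P1) and PSPACE-hard for (P2). Unless $\mathrm P=\mathrm{PSPACE}$, no policy whose decisions are computable in polynomial time is optimal throughout $\mathcal C_j(\varepsilon)$.*

*For $j=2$, these statements hold with one fixed nine-state matrix $P$ and $R_i=i$. For $j=1$, they hold with a fixed 43-state pair $(P,R)$ that depends only on $\varepsilon$.*

**Proof.** For (P1), evaluate the dynamic program depth first, weighting each value by the probability of its history. The depth is $T+1$, and all these numbers have a common denominator of polynomial length. Hence the problem is in PSPACE.

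For hardness, we reduce from the truth of a quantified Boolean formula $\Phi$, which is PSPACE-complete [13]. In each case below we fix $p$ and take $w,\mu$ from Property 1. We then give parameters of polynomial size with three features:

- the instance lies in $\mathcal C_j(\varepsilon)$ and satisfies (11);
- channel $N$ has the strictly largest immediate reward;
- $\operatorname{gap}(W)\ge\mu/2$ if $\Phi$ is true, and $\operatorname{gap}(W)\le-\mu/2$ otherwise.

Since $\beta$ is fixed, a polynomially large $N_0$ makes the right side of (12) smaller than $\eta\gamma\mu/2$. Then $J^+>J^-$ if $\Phi$ is true, and $J^+<J^-$ if it is false. The first decision of any optimal policy therefore decides $\Phi$.

For the second feature, note that the immediate reward of item $n$ exceeds that of a spare by $\eta\gamma\,\xi^nBr$. This equals $\eta\gamma W_n(0)$ when $b=K$.

**Case $j=2$.** Take $K=b=9$ and $\bar\pi$ uniform, so $p=1/9$. Let $B=\operatorname{diag}(1,2^{-1},\dots,2^{-6})$ and let $r$ be the all-ones vector. Then $R_i=i$ and $p_{i9}=1/9$, and for $2\le e\le8$,
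$$\sum_{k\ge e}p_{ik}=\frac{10-e}{9}+\frac1{144}\Bigl(\mathbf 1\{i=9\}-\frac19\Bigr)+\frac{2^{2-e}}{10368}\Bigl(\mathbf 1\{i\ge e\}-\frac{10-e}{9}\Bigr).$$
Since $\lambda+\lambda^2\le1$, Property 5 places the instance in $\mathcal C_2(\varepsilon)$.

Let $Q_n(z)=\sum_{k=0}^6q_{nk}z^k$ be given by Property 3, with $S=S_n$ and $y_t=\lambda^{-t}w_n(t)$. Set $\xi^n_{k+2}=2^kq_{nk}$. Then $W_n(t)=\lambda^tQ_n(2^{-t})$, and Property 2(1) gives $\operatorname{gap}(W)=\operatorname{gap}(w)$. By Property 1(2), $W_m(0)$ is positive and strictly largest.

**Case $j=1$.** Take $K=b=43$ and $\bar\pi$ uniform, so $p=1/43$. The 41 ordinary indices are named as follows:

- eleven indices $d_0,\dots,d_{10}$;
- fifteen indices $u_*,u_0^\pm,\dots,u_6^\pm$;
- a copy $u'$ of each of these fifteen indices $u$.

Let $\phi(z)=(2z-1)^2(4z-1)^2$ and $\tau=10^{-7}\varepsilon$. Write $z^l\phi(z)=\sum_{k=0}^{10}\phi_{lk}z^k$ for $0\le l\le6$. Set
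$$B_{u'u}=1,\qquad B_{d_kd_k}=2^{-k},\qquad B_{u_l^\pm d_k}=\pm\tau2^{-k}\phi_{lk},$$
with all other entries zero. The absolute values of the coefficients of $\phi$ sum to 225, so
$$\sum_u|B_{ud_k}|\le450\,\tau\,2^{-k}.\tag{13}$$
Thus the absolute column sums of $B$ are at most 2, and all its entries are at least $-\varepsilon$.

Let $r$ be 0 on the indices $u_l^\pm$ and 1 elsewhere. For $t\ge1$,
$$(B^tr)_{u_l^\pm}=\pm\tau\,2^{-lt}\phi(2^{-t}),$$
which vanishes for $t=1,2$. All other entries of $Br$ and $B^2r$ lie in $[0,1]$. Hence (7) holds, and (A4) follows.

To check (11), let $y=[P_i]$ with $i\notin G$. The entries of $yB^t$ at the indices $u$ and $u'$ are entries of $y$ or zero, so they are nonpositive. At $d_k$,
$$(yB^t)_{d_k}=2^{-kt}\Bigl(y_{d_k}+\mathbf 1\{t\ge1\}\,2^k\sum_uy_uB_{ud_k}+\mathbf 1\{t\ge2\}\,4^k\sum_uy_{u'}B_{ud_k}\Bigr).$$
By (5) and (13), the bracket is at most $\gamma\bigl(-5+11\cdot450\,\tau(1+2^{10})\bigr)<0$.

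Let $Q_n(z)=\sum_lq_{nl}z^l$ be given by Property 3, with $S=S_n\setminus\{0\}$ and $y_t=w_n(t)/(\tau\lambda^t\phi(2^{-t}))$. The denominator is positive because $t\ge3$. Let $C=2\max_{n,l}|q_{nl}|$. Give $\xi^n$ the entries
$$nC+q_{nl}\ \text{ at }(u_l^+)',\qquad nC\ \text{ at }(u_l^-)',\qquad w_n(0)\ \text{ at }u_*',$$
and zero elsewhere. The vectors $\xi^nB$ are nonnegative and nondecreasing in $n$. By Property 5, the instance lies in $\mathcal C_1(\varepsilon)$.

The terms $nC$ cancel in (10), leaving
$$W_n(0)=w_n(0),\qquad W_n(t)=\tau\lambda^t\phi(2^{-t})Q_n(2^{-t})\quad(t\ge1).$$
Since $\phi\ge0$, Property 2(1) gives $\operatorname{gap}(W)=\operatorname{gap}(w)$. Again $W_m(0)$ is positive and strictly largest.

**Cases $j=3,4$.** Take $p=\varepsilon/2$ and put
$$H'=H+mk,\qquad C_0=10(H'+1)/\varepsilon,\qquad C=C_0+2.$$
Here $k$ is the least positive integer with $Cm^3p^k\le\mu/2$. It is polynomially bounded, because $C$ grows only linearly in $k$.

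The ordinary indices are the pairs $(s,t)$ with $s\in\{0,\dots,H',\infty\}$ and $-1\le t\le H'+1$. Let $B_{(s,t),(s,t+1)}=1$ for $t\le H'$, with all other entries zero. Then $B\ge0$, so (A1) and (11) hold.

*For $j=4$,* take $b=K$ and $\bar\pi(K)=p$, with $\bar\pi$ uniform on the other states. Put $\zeta=1$, $\vartheta=\varepsilon/2$, and
$$r_{(s,t)}=\lambda^{-t}\bigl(1+\vartheta\mathbf 1\{t=s\}\bigr).$$
Multiply row $(s,t)$ of (7) by $\lambda^t$. Its left side is at least 1, and its right side is at most $1+p+\vartheta=1+\varepsilon$. Since $(1-\varepsilon)(1+\varepsilon)<1$, Property 5 gives $(\mathrm A4)_\varepsilon$. It also gives (A3).

*For $j=3$,* take $b<K$, and number the indices so that the ordinary indices above $b$ are exactly the pairs $(s,s)$. Let
$$\bar\pi(K)=\delta:=\min\Bigl\{\frac{p\varepsilon}{32},\ \frac1{(C+3)H'}\Bigr\},\qquad\bar\pi(G)=p,$$
with $\bar\pi$ uniform on $G\setminus\{K\}$ and uniform outside $G$. Put $\zeta=\vartheta=1-\delta$ and $r_{(s,t)}=(\zeta/\lambda)^t$. Inequality (7) follows from $1\ge\zeta+\delta\zeta^2$. So Property 5 gives (A4) and $(\mathrm A3)_\varepsilon$.

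In both cases, (9) gives
$$\lambda^t\,\bar v_{(s,t)}=\zeta^t\bigl(1+\vartheta\mathbf 1\{t=s\}\bigr).\tag{14}$$
Moreover, $\vartheta\ge\varepsilon/2$, and $1\le\zeta^{-t}\le(C+3)/(C+2)$ for $0\le t\le H'$.

Put $w_0=0$ and $\rho_n(t)=C+w_n(t)-w_{n-1}(t)$, so that $\rho_n(t)\in[C_0,C+2]$. Define
$$\alpha_{nt}=\frac{\rho_n(t)\zeta^{-t}-C_0}{\vartheta}\quad(0\le t\le H'),\qquad\alpha_{n\infty}=C_0-\sum_{t=0}^{H'}\alpha_{nt}.$$
Then $0\le\alpha_{nt}\le5/\vartheta\le10/\varepsilon$, and so $\alpha_{n\infty}\ge0$. Let $\xi^n_{(s,-1)}=\sum_{i\le n}\alpha_{is}$, with all other entries zero. Condition (A2) holds by Property 5. Also, $\xi^nBr$ is positive and strictly increasing in $n$, because $r>0$ and $\sum_s\alpha_{ns}=C_0$.

With $W_0=0$, equations (10) and (14) give, for $t\le H'$,
$$W_n(t)-W_{n-1}(t)=\zeta^t(C_0+\vartheta\alpha_{nt})=\rho_n(t).$$
Hence $W_n(t)=w_n(t)+nC$ for $t\le H'$. The same difference is at most $C_0$ at $t=H'+1$, and is zero afterwards. Property 2(2) now gives $|\operatorname{gap}(W)-\operatorname{gap}(w)|\le\mu/2$. ∎

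### E. Discussion

The case $j=4$ shows why the threshold is sharp. On these channels, (A4) forces the discounted advantage $W_n(t)-W_{n-1}(t)$ of a better channel to be nonincreasing in $t$. Better channels should then be used first. However, adding $nC$ to the weights of item $n$ leaves an assignment problem essentially unchanged, while making every advantage constant up to a factor $1+O(1/C)$. Any multiplicative slack in (A4) therefore admits hard assignment problems.

Theorem 1 has two limits. First, it excludes a uniform relaxation of a condition. It does not say that the conditions are necessary on each instance.

Second, it concerns exact optimization, which appears unavoidable for fixed $\beta$. Looking $O(\log(1/\delta))$ slots ahead determines $J^\pm$ to within $\delta\|R\|_\infty$. A reduction with an inverse-polynomial gap on that scale would thus place PSPACE in quasi-polynomial time.

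## IV. The Loss Without Reward Separation

Under (A1)–(A3), the myopic policy is well defined and does not depend on $R$. Indeed, by Properties 1–3 of [1], the channels' PMFs remain stochastically ordered, and
$$P_{L-1}\le_{st}yP\le_{st}P_L\qquad(y\in\Pi P).\tag{15}$$

**Theorem 2.** *Consider instances that satisfy (A1)–(A3) for some $L$ and have nonnegative nondecreasing rewards.*

1. *If $N=2$, then $\mathbb E^{g^m}R(t)\ge\frac23\,\mathbb E^gR(t)$ for every policy $g$ and every $t$. Hence $g^m$ earns at least $2/3$ of the optimum in (P1) and (P2).*
2. *For every $N\ge2$, no constant larger than $2/3$ is valid, even with $K=5$. For (P1), this holds with $T=1$ and any $\beta$. For (P2), it holds as $\beta\to0$.*

**Proof.** (1) The claim is clear for $t=0$. Let $f=PR$, which is nonnegative and nondecreasing by (A1). Under any policy,
$$\mathbb E^gR(t+1)=\mathbb E^gf\bigl(X_t^{I_{t+1}}\bigr)\le\mathbb E\max\{f(X^1_t),f(X^2_t)\}.\tag{16}$$
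The right side does not depend on the policy. We bound it by conditioning on the myopic history before slot $t$.

Let $X$ and $Y$ be the states of the sensed and unsensed channels in slot $t$. They are conditionally independent, with PMFs $x\ge_{st}y$ in $\Pi P$. Put $z=yf$. The conditional expected myopic reward in slot $t+1$ is $V=\mathbb E\max\{f(X),z\}$.

By (15), $f_{L-1}\le z\le f_L$. Let $q=\Pr(Y<L)$ and $s=\mathbb E[f(Y)\mathbf 1\{Y\ge L\}]$, so that $0\le s\le z$. Then
$$\mathbb E(f(Y)-f_L)^+=s-(1-q)f_L\le qs,$$
$$\mathbb E(f_{L-1}-f(Y))^+=qf_{L-1}-(z-s)\le s-(1-q)z\le qs.$$
Use the first bound when $X\ge L$ and the second when $X<L$. This gives
$$\mathbb E\max\{f(X),f(Y)\}\le V+qs.$$
Since $x\ge_{st}y$, we also have
$$V\ge\mathbb E\max\{f(Y),z\}=s+qz\ge2qs.$$
So $\mathbb E\max\{f(X),f(Y)\}\le\frac32V$. Averaging over histories and using (16) proves the claim.

(2) Let $0<\delta<1$, $L=4$, $R=(0,0,0,0,1)^{\mathsf T}$, and
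$$P=\begin{pmatrix}0&1-\delta&0&\delta&0\\0&0&1-\delta&\delta&0\\0&0&1-\delta&0&\delta\\0&0&0&0&1\\0&0&0&0&1\end{pmatrix}.$$
Channel $N$ starts from $P_2$ and all others start from $P_1$. Conditions (A1) and (A2) are immediate. Condition (A3) holds because $P_5P=P_4$ and
$$P_1P=\bigl(0,\,0,\,(1-\delta)^2,\,\delta(1-\delta),\,\delta\bigr)\ge_{st}P_3.$$

Every policy earns 0 in slot 0. We have $f=(0,0,\delta,1,1)^{\mathsf T}$, $P_1f=\delta$ and $P_2f=\delta(2-\delta)$. The myopic policy senses channel $N$ first, and in slot 1 it earns
$$\delta+(1-\delta)P_1f=\delta(2-\delta).$$
Now sense channel 1 first, stay if it is in state 4, and otherwise move to channel $N$. In slot 1 this earns
$$\delta+(1-\delta)P_2f=\delta(3-3\delta+\delta^2).$$
The ratio tends to $2/3$ as $\delta\to0$. In (P2), later slots contribute at most $\beta^2/(1-\beta)$, so we first let $\beta\to0$. ∎

## V. Conclusion

The conditions of [1] lie on the boundary of tractability. Where they hold, the myopic policy is optimal. An arbitrarily small uniform relaxation of any one of them admits PSPACE-hard instances.

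Two questions remain open. We do not know whether hardness holds for a fixed number of states when (A3) or (A4) is relaxed. We also do not know whether the $2/3$ guarantee extends to three or more channels.

## Appendix A

**Proof of Property 1.** *Normal form.* Take $\Phi$ in prenex conjunctive normal form. Add a new free variable $x_0$ as a disjunct to every clause. For each variable $x$, including $x_0$, replace its occurrences by new variables $y_1,\dots,y_d$. Add the clauses $x\to y_1,\ y_1\to y_2,\ \dots,\ y_d\to x$, and quantify the $y_i$ existentially, innermost.

Call the result $\Phi'(x_0)$. Then $\Phi'(1)$ is true and $\Phi'(0)$ is equivalent to $\Phi$. Every literal lies in at most two clauses, and every literal of a universal variable lies in at most one.

*Phase I.* Create an item for each literal, and a coin item $\mathsf c_x$ for each universal variable $x$. Slot 0 is the *variable slot* of $x_0$. Slots 1 and 2 carry no weight. The other variables then receive variable slots in quantifier order, and each universal variable receives a *coin slot* just before its variable slot.

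Both literals of $x$ have weight 1 in the variable slot of $x$. The item $\mathsf c_x$ has weight 1 in the coin slot of $x$. Let $\ell$ be the number of slots in Phase I and $\omega$ their open/closed pattern. Every pattern with slot 0 open has probability at least $p^\ell$. Let $\mathcal A$ be the set of literal and coin items still unused after Phase I.

*Tests.* Each clause, viewed as a set of literals, is a test of value 1. Each universal $x$ adds the test $\{\mathsf c_x,\bar x\}$ of value 2 and the test $\{x\}$ of value 1. Let $\nu$ be the number of tests. Let $F(\mathcal A)\le2\nu$ be the total value of the tests that meet $\mathcal A$.

*Phase II.* Let $k_0\ge2$ be least such that $\theta:=(1-p)^{k_0}\le p^\ell/(4\nu^3)$. Each test receives its own block of $k_0$ slots and $k_0-1$ *guard* items. The $i$th guard has weight 2 in the $i$th slot and in the last slot of the block. In that last slot, each item of the test has weight equal to the test's value. A block is *full* if all its slots are open, which has probability $\theta$.

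Put $\mu=\theta p^\ell/4$, and add a bonus of $2\mu$ to the weight of item $x_0$ in slot 0. All other weights are zero. Number $\bar x_0$ as $m-1$ and $x_0$ as $m$, and let $H$ be the last slot of Phase II. The construction takes polynomial time, and parts 1 and 2 hold.

*Perfect play.* Define $\bar F(\omega)$ as the number of clauses plus a term for each universal $x$. That term is 2 if the coin and variable slots of $x$ are both open, and 3 otherwise.

Suppose every open variable or coin slot receives an item of positive weight. If both slots of a universal $x$ are open, then $\mathcal A$ lacks $\mathsf c_x$ and at least one literal of $x$. Therefore $F(\mathcal A)\le\bar F(\omega)$. Call Phase I *perfect* if every such slot is filled in this way and $F(\mathcal A)=\bar F(\omega)$.

Regard the literal used in a variable slot as false. We claim that some deterministic policy sets $x_0=i$ and is perfect for every $\omega$ if and only if $\Phi'(i)$ is true.

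Suppose $\Phi'(i)$ is true. Declare a universal variable true exactly when its coin slot is closed, and choose the existential variables by a winning strategy. Use the false literal in each open variable slot and the coin in each open coin slot. Then $\mathcal A$ contains all true literals, so it meets every clause. If the coin slot of $x$ is closed, then $\mathsf c_x,x\in\mathcal A$, and the two tests of $x$ give 3. If it is open, they give 2, plus 1 when the variable slot is closed. So the policy is perfect.

Conversely, take an always perfect policy, and consider the patterns in which all slots other than coin slots are open. A closed coin slot forces $x\in\mathcal A$, so $x$ is true. An open coin slot forces $\bar x\in\mathcal A$, so $x$ is false. Every clause meets $\mathcal A$ and is therefore satisfied. Each existential value depends only on earlier coins, so the policy defines a winning strategy. This proves the claim.

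*Upper bounds.* Ignore the bonus for now. Let $O$ be the number of open variable and coin slots. Let $O'$ be the sum over blocks of $2\min\{\text{number of open slots},\,k_0-1\}$. Put
$$\Gamma=\mathbb E\bigl[O+\theta\bar F(\omega)+O'\bigr].$$

A block that is not full yields at most its term in $O'$. A full block yields at most that term, plus the value of its test if the test meets $\mathcal A$. The set $\mathcal A$ is independent of the Phase II pattern. Hence a policy with Phase I earnings $O_1$ earns at most $\mathbb E[O_1+\theta F(\mathcal A)+O']$.

If Phase I is not perfect, then either $O_1=O$ and $F\le\bar F-1$, or $O_1\le O-1$. Since $2\nu\theta\le1-\theta$, both cases give
$$O_1+\theta F\le O+\theta\bar F-\theta.$$
Thus every policy earns at most $\Gamma$. A deterministic policy that is not always perfect earns at most $\Gamma-\theta p^\ell=\Gamma-4\mu$. Randomized policies are mixtures of deterministic ones.

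*Lower bound.* Extend an always perfect policy to Phase II as follows. Use each guard in its own slot if that slot is open. In an open last slot, use a leftover guard of the block if there is one, and otherwise an available item of the test, if any. This attains the block bounds above unless two blocks are full. The expected shortfall is at most $2\nu\binom\nu2\theta^2\le\nu^3\theta^2\le\mu$. So the policy earns at least $\Gamma-\mu$.

Now restore the bonus. If $\Phi$ is true, then $V^+\ge\Gamma+\mu$ and $V^-\le\Gamma$. If $\Phi$ is false, then $V^+\le\Gamma-2\mu$, while $V^-\ge\Gamma-\mu$ because $\Phi'(1)$ is true. ∎

**Proof of Property 2.** (1) A policy loses nothing by passing instead of using an item of nonpositive weight. The use of item $m$ in slot 0 has positive weight. Hence $V^\pm(W)=V^\pm(w)$.

(2) Let $\Sigma=Cm(m+1)/2\le Cm^2$. Each item is used at most once, so $V^\pm(W)\le V^\pm(w)+\Sigma$.

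For the other direction, follow an optimal policy for $V^\pm(w)$ through slot $H$. Then use the remaining items as soon as possible, and pass after slot $H'$. All items are used unless one of the $m$ successive groups of $k$ slots is entirely closed. That event has probability at most $mp^k$. Hence $V^\pm(W)\ge V^\pm(w)+\Sigma-Cm^3p^k$. ∎

**Proof of Property 3.** Let $Q_0$ be an interpolating polynomial of degree at most 2, and let $\Lambda$ be the sum of the absolute values of its coefficients. Take
$$Q(z)=Q_0(z)-2^{6(H+1)}\Lambda\prod_{t\in S}(z-2^{-t})^2.$$
If $t\in S$ and $t'\notin S$, then $|2^{-t'}-2^{-t}|\ge2^{-H-1}$. Also $|Q_0(2^{-t'})|\le\Lambda$. So $Q(2^{-t'})\le0$. ∎

## Appendix B

**Proof of Property 4.** Equation (4) gives $\bar\pi P=\bar\pi$. Columns $b$ and $K$ of $D$ vanish, so $[x]_b=[x]_K=0$ on $\Pi P$. For ordinary $e$, (3) gives
$$[P_i]_e=\kappa\bigl(\mathbf 1\{i\in G\}-p\bigr)+\mathbf 1\{b<K\}\,a\bigl(\mathbf 1\{i=K\}-\bar\pi(K)\bigr)+E_{ie},\qquad|E_{ie}|\le2\gamma.\tag{17}$$
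Here $(1-p)\kappa\ge p\kappa=8\gamma$, and $a\bar\pi(K)\le\gamma$ if $b<K$. This proves (5).

Since $\gamma\le a/16$, the absolute column sums of $D$ are at most $2a$. So $|[P_i]_e|\le2a$, and $p_{ik}\ge\bar\pi(k)-4a>0$. Likewise $x^n(k)\ge\bar\pi(k)-2\varepsilon a>0$.

For $x\in\Pi$ we get $|[xP^2]_e|\le2\gamma\cdot2a\le\gamma$. For $i<K$,
$$[P_K]_e-[P_i]_e=\sum_{e'>i}D_{e'e}\ge a-2\gamma\ge a/2.$$
This proves (6). ∎

**Proof of Property 5.** In parts 1–3 all PMFs involved lie in $\Pi P$, so only ordinary coordinates need checking.

(1) By (4), condition (A1) says $D\ge0$. If the entries of $B$ are at least $-\varepsilon$, those of $D$ are at least $-\varepsilon\gamma\ge-\varepsilon a/2$. Then (6) gives $(\mathrm A1)_\varepsilon$.

(2) Spares have zero coordinates, and item $n$ has coordinates $\eta\gamma\xi^nB$. This gives the criterion for (A2). All these coordinates are at most $2\gamma\varepsilon a\le\varepsilon a/4$ in absolute value, so (6) gives $(\mathrm A2)_\varepsilon$.

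(3) By (5) and (6), $P_K\ge_{st}P_KP$. If $b=K$, the same bounds give $P_1P\ge_{st}P_{K-1}$. If $b<K$, then (17) and (6) give
$$[P_{K-1}]_e-[P_1P]_e\le\kappa+3\gamma\le2\kappa=\varepsilon a/2\le\varepsilon\bigl([P_K]_e-[P_1]_e\bigr).$$

(4) We have $p_{KK}=\bar\pi(K)$. The vectors $\Delta U$ and $\Delta R$ differ only at index $K$, and column $K$ of $D$ is zero. Therefore
$$(P_e-P_{e-1})U=(D\Delta R)_e,\qquad(P_e-P_{e-1})M=\bigl(D\Delta R+\beta\bar\pi(K)D^2\Delta R\bigr)_e.$$
For ordinary $e$, we have $(D\Delta R)_e=\gamma(Br)_e$ and $(D^2\Delta R)_e=\gamma^2(B^2r)_e$. So (1), or its relaxed form, follows from the hypotheses.

For $e=b<K$, we have $(D\Delta R)_b=\kappa|r|$ and $0\le(D^2\Delta R)_b\le2\kappa\gamma|r|$. Since $(\Delta R)_b\ge2a|r|$, (1) holds at $b$.

It remains to check (2). By (6) and the bound on the column sums of $D$, we have $0\le P_KR-P_iR\le2a|r|$ for all $i$. Also
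$$h-P_KR=\frac{\beta\sum_{i<K}p_{Ki}(P_KR-P_iR)}{1-\beta(1-\bar\pi(K))}\in\Bigl[0,\ 2a|r|\,\frac{1-\bar\pi(K)}{\bar\pi(K)}\Bigr].$$
Thus $0\le h-P_{K-1}R\le2a|r|/\bar\pi(K)\le(\Delta R)_K$. ∎

## Appendix C

**Proof of Property 6.** For $x\in\Pi P$ we have $xv=[x]\bar v$. Put $\sigma=\gamma\sum_e\bar v_e\ge0$. By (5), (6) and (11),
$$P_iv\ge5\sigma\ \ (i\in G),\qquad xv\le\sigma\ \ (x\in\Pi P^2),\qquad P_iP^tv\le0\ \ (i\notin G,\ t\ge0).$$
If item $n$ has not been sensed before slot $t$, then $\beta^t\pi_t^{N_0+n}v=\eta\gamma W_n(t)$. For an unsensed spare, the corresponding quantity is zero.

Consider (P2) and any sensing policy, with value $J$. Call slot $t\ge1$ closed if $Y_{t-1}\in G$, and call all other slots open. Substituting (8) and summing over time gives
$$J-\frac c{1-\beta}=\mathbb E\sum_{t\ge0}Z_t,\qquad Z_t=\beta^t\Bigl(\pi_t^{I_t}v-\mathbf 1\{t\text{ closed}\}\,P_{Y_{t-1}}v\Bigr).\tag{18}$$

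A channel not sensed in slot $t-1$ has its PMF in $\Pi P^2$ in slot $t$. Each slot is therefore of one of five types.

- **(a)** It is closed and $I_t=I_{t-1}$. Then $Z_t=0$.
- **(b)** It is closed and $I_t\ne I_{t-1}$. Then $Z_t\le-4\sigma\beta^t$.
- **(c)** It is open and $I_t$ has never been sensed. Then $Z_t=\eta\gamma W_n(t)$ for item $n$, and $Z_t=0$ for a spare.
- **(d)** It is open and $I_t$ was last seen outside $G$. Then $Z_t\le0$.
- **(e)** It is open and $I_t$ was last seen in $G$, in slot $s$. Then $s\le t-2$ and $Z_t\le\sigma\beta^t$.

In case (e), slot $s+1$ is of type (b). Distinct slots of type (e) give distinct $s$, because $t$ is the first slot after $s$ in which channel $I_s$ is sensed. So types (b) and (e) together contribute at most zero. On every sample path, $\sum_tZ_t$ is thus at most the contribution of type (c).

Given the past, $Y_t\in G$ has probability $p$, whichever channel is chosen. An assignment policy can therefore simulate the sensing policy. On learning the status of slot $t+1$, it draws $Y_t$ from $\pi_t^{I_t}$ conditioned on $G$ or on its complement. It uses an item exactly when that item is sensed in a slot of type (c). It uses item $m$ in slot 0 if and only if $I_0=N$. Consequently
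$$J^\pm-\frac c{1-\beta}\le\eta\gamma V^\pm(W).$$

Conversely, an assignment policy defines a sensing policy for the slots $t<N_0$. Stay in closed slots. In open slots, sense the chosen item, or an unused spare in place of a pass. Continue arbitrarily afterwards.

Before slot $N_0$, only types (a) and (c) occur. From then on, $|Z_t|\le2\|v\|_\infty\beta^t$ and $\eta\gamma|W_n(t)|\le\|v\|_\infty\beta^t$. So (18) gives
$$J^\pm-\frac c{1-\beta}\ge\eta\gamma V^\pm(W)-\frac{3\|v\|_\infty\beta^{N_0}}{1-\beta}.$$

Finally, $R\ge0$, so passing to (P1) with $T=N_0$ lowers each of $J^\pm$ by an amount between 0 and $\|R\|_\infty\beta^{N_0}/(1-\beta)$. Inequality (12) follows. ∎
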